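\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
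\newcommand{\cL}{\mathcal L}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\cn}[1]{\norm{#1}_{\mathrm c}}

\title{\Large On the Continuity of Conditional Distributions\\ for Stratification Factors in Wiener Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance removed by stratifying a simulation along a factor $Y$ depends on the conditional distribution of the payoff given $Y$, which can jump when $Y$ is perturbed.
Arandjelović and Cheridito proved continuity along Gaussian factors whose covariance rank is preserved, and asked about rank-changing limits and about factors in higher Wiener chaos.
We treat both questions together.
For a factor with $q$ components of chaos order at most $p$, we show that conditioning on $Y$ is controlled by the space of polynomials in $Y$ of degree at most $p^{q-1}$.
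Conditional expectations and distributions of Malliavin differentiable payoffs with four moments are Hölder continuous functions of this space, with constants depending only on $p$ and $q$.
The law of $Y$ may be singular, and the degree $p^{q-1}$ cannot be lowered.
For every square-integrable payoff we deduce a necessary and sufficient condition for continuity, as well as a rank criterion that reduces to the Gaussian one for $p=1$.
As applications, we obtain a fine-stratification limit that is uniform in the factor and a universal approximation theorem without non-degeneracy assumptions.
\end{abstract}

\noindent\textbf{MSC 2020.} Primary 60B10; Secondary 60H07, 91G60

\noindent\textbf{JEL classification.} C15; G13

\section{Introduction}
The price of a derivative is the expectation of a discounted payoff $G\in L^2(\Prob)$, and is often computed by simulation.
Stratified sampling divides the range of an $\R^q$-valued factor $Y$ into cells and samples each cell separately.
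Write
\[
m_Y\coloneqq\E[G\mid Y],\qquad \mu_Y\coloneqq\cL(G\mid Y).
\]
With proportional allocation and ever finer cells, the variance saved per sample tends to $\Var(m_Y)$; see \citet[Lemma~4.1]{GHS} and \citet[Lemma~2.2]{AC}.
Since a good factor is usually found numerically, one needs to know when $Y_n\to Y$ implies $m_{Y_n}\to m_Y$ and $\mu_{Y_n}\to\mu_Y$.

\citet[Theorems~3.4 and~3.7]{AC} prove both convergences when the components of the factors are Wiener integrals and $\rank\Cov(Y_n)=\rank\Cov(Y)$ for large $n$.
They propose two extensions: to characterise the rank-changing limits at which continuity survives, and to allow factors in a higher Wiener chaos.
For nonlinear factors the obvious versions of their hypothesis are insufficient.
Let $\xi$ be standard normal and put
\begin{equation}\label{eq:intro}
G=\xi,\qquad Y_n=(\xi^2,\ \xi^4+\xi/n),\qquad Y=(\xi^2,\ \xi^4).
\end{equation}
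All covariance matrices have rank two and all Malliavin matrices have rank one.
Yet $\xi$ is a polynomial in $Y_n$, so $m_{Y_n}=\xi$, whereas $m_Y=0$ by symmetry.

Several other lines of work bear on the problem.
\citet{Kudo} and \citet{Fetter} give criteria in terms of the generated $\sigma$-fields, and \citet{Goggin} and \citet{CP} give sufficient conditions for conditional expectations to converge in distribution.
\citet{BS} show that small independent additive noise is harmless when $Y$ has a density, but that in general the perturbed conditional expectations need not have a limit.
\citet{ABP} prove convergence in variation of image measures under non-degenerate Sobolev maps.
For polynomial vectors, \citet{NNP} and \citet{BKZ} obtain total variation and fractional smoothness estimates from a lower bound on the expected Malliavin determinant.
Closest to our approach, \citet{KZ} obtain such estimates for $q$ polynomials of degree $p$, under any log-concave measure, from a lower bound on the determinant of the covariance matrix of their monomials of degree at most $p^{q-1}$.
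The use of this matrix, with the degree supplied by Perron's theorem, is due to them.

These regularity results concern laws with a density.
At such limits qualitative continuity can be extracted from their methods, and we do not regard that case as new.
Our subject is what happens when the monomial covariance matrix is singular or nearly so.
We discard the matrix and keep only the linear span of the monomials, represented by an orthonormal basis $U$ that we call a \emph{lift} of $Y$.
We make three contributions.
\begin{enumerate}[label=\Roman*.]
\item Conditional expectations given $Y$ are approximated by Lipschitz functions of $U$, uniformly over \emph{all} factors with $q$ components of chaos order at most $p$ (Theorem~\ref{thm:approx}).
This gives a global Hölder estimate for conditional expectations and distributions (Theorem~\ref{thm:holder}).
\item We identify the limit points of the conditional expectations along an arbitrary sequence of factors (Theorem~\ref{thm:limits}).
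When $Y_n\to Y$, we show that $m_{Y_n}\to m_Y$ in $L^2(\Prob)$ if and only if
\[
\E\bigl[(G-m_Y)e^{i\theta\cdot U_n}\bigr]\to0\qquad\text{for every }\theta,
\]
and we give the corresponding criterion for $\mu_Y$ (Theorem~\ref{thm:iff}).
Preserving the rank of the monomial covariance matrix is sufficient (Corollary~\ref{cor:rank}); for $p=1$ this is the hypothesis of \citet{AC}.
The degree $p^{q-1}$ is optimal in all these statements (Example~\ref{ex:sharp}).
\item We show that stratifying the lift approaches $\Var(m_Y)$ uniformly in $Y$, and that every polynomial factor has neural approximations along which $m_Y$ and $\mu_Y$ are continuous.
\end{enumerate}

Section~\ref{sec:setting} fixes the setting and lists the results we quote.
Section~\ref{sec:structure} describes the information carried by a polynomial factor.
Section~\ref{sec:approx} contains the continuity theorems, Section~\ref{sec:appl} the applications, and Section~\ref{sec:concl} some remaining questions.

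\section{Polynomial stratification factors}\label{sec:setting}
As in \citet[Section~2]{AC}, let $M$ be an $\R^d$-valued continuous local martingale on $[0,1]$ with $M_0=0$ and deterministic covariation, which we assume to be nonzero.
Let $\Lambda^2$ be the associated Hilbert space of deterministic integrands and $\cI(f)\coloneqq\int_0^1f(t)^\top\mathrm dM_t$.
We only use that $\Lambda^2$ is separable and infinite-dimensional and that $\cI$ is a linear isometry onto a centred Gaussian space.
An orthonormal basis of $\Lambda^2$ gives independent standard normal variables $\xi=(\xi_1,\xi_2,\dots)$.

Let $\cP_p$ be the closure in $L^2(\Prob)$ of the real polynomials of degree at most $p$ in finitely many $\xi_j$, that is, the sum of the Wiener chaoses of orders $0,\dots,p$.
We write $J_n$ for the projection onto the $n$th chaos, $D$ for the Malliavin derivative, $\delta$ for its adjoint, and $\Gamma_T\coloneqq(\langle DT_i,DT_j\rangle)_{i,j}$ for the Malliavin matrix of a vector $T$; see \citet{Nualart}.
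The norms of $L^s(\Prob)$ and of the Sobolev space $\mathbb D^{1,2}$ are $\norm\cdot_s$ and $\norm\cdot_{1,2}$, and
\[
\norm Z_*\coloneqq\norm Z_4+\norm{DZ}_2,
\]
with $\norm Z_*=\infty$ if $Z\notin\mathbb D^{1,2}\cap L^4(\Prob)$.
For a polynomial $P$ in finitely many indeterminates, $\cn P$ is the Euclidean norm of its coefficients.

Fix $p,q\in\mathbb N$ and put
\[
k\coloneqq p^{q-1},\qquad h\coloneqq\binom{k+q}{q}.
\]
For a factor $Y\in\cP_p^q$ and $l\in\mathbb N$, define
\[
\cS_l(Y)\coloneqq\{P(Y):P\in\R[y_1,\dots,y_q],\ \deg P\le l\},\qquad
\Sigma_l(Y)\coloneqq\Cov\bigl((Y^\gamma)_{1\le\abs\gamma\le l}\bigr).
\]
Then $\dim\cS_l(Y)=1+\rank\Sigma_l(Y)$.
Let $\Pi_Y$ be the orthogonal projection of $L^2(\Prob)$ onto $\cS_k(Y)$, which is polynomial regression of degree $k$ on $Y$.
A \emph{lift} of $Y$ is an $\R^h$-valued vector $U$ consisting of an orthonormal basis of $\cS_k(Y)$, padded with zeros.
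Thus $\sigma(U)=\sigma(Y)$ and $\E\abs U^2\le h$.
Here and below, $\sigma$-fields are compared up to null sets.

The letters $C,c,\kappa$ denote positive constants that may change from line to line.
They depend only on $p$, $q$ and the degree bounds in the statement at hand, and never on $Y$.
We use four known results.
\begin{enumerate}[(A)]
\item \emph{Hypercontractivity} \citep[Chapters~5 and~6]{Janson}.
On $\cP_j$ and its Hilbert-space-valued analogue, the norms $\norm\cdot_s$, $1\le s<\infty$, are equivalent with constants depending only on $j$ and $s$, and convergence in probability implies convergence in these norms.
Products, inner products, $D$ and $\delta$ are bounded between such spaces, with constants depending only on the degrees.
\item \emph{The Carbery--Wright inequality} \citep[Theorem~8]{CW}.
If $0\ne V\in\cP_j$, $j\ge1$ and $\eta>0$, then $\Prob(\abs V\le\eta\norm V_2)\le C_j\eta^{1/j}$.
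The bound is dimension-free and passes to $\cP_j$ by approximation.
In particular, $V\neq0$ almost surely.
\item \emph{Perron's theorem} \citep[Theorem~1.1]{Ploski}.
Let $F_0,\dots,F_r$ be polynomials in $r$ variables over a field, of degrees $d_0,\dots,d_r\ge1$.
Then $Q(F_0,\dots,F_r)=0$ for a nonzero polynomial $Q$ over that field whose weighted degree, for the weights $d_0,\dots,d_r$, is at most $d_0\cdots d_r$.
\item \emph{Thom's lemma} \citep[Section~2.1]{BPR}.
Two distinct real roots of a nonzero real univariate polynomial give different signs to at least one of its derivatives.
\end{enumerate}
By (B), the algebra $\R[Y]$ is an integral domain.
We denote its transcendence degree by $r=r(Y)\le q$.
Some $r$ components of $Y$ are algebraically independent, any $r+1$ elements of $\R[Y]$ are algebraically dependent, and $r=0$ only if $Y$ is deterministic.

We also need two standard observations, the second of which is the argument of \citet[Theorem~3.7]{AC}.
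We write $d_{\BL}$ for the bounded Lipschitz metric and $W_1$ for the Wasserstein distance of order one on $\R$.

\begin{lemma}\label{lem:easy}
\begin{enumerate}[(a)]
\item If random vectors $V_n$ converge to $V$ in probability and $W\in L^2(\sigma(V))$, then $\E[W\mid V_n]\to W$ in $L^2$.
\item If random probability measures on $\R$ satisfy $\int\psi\,\mathrm d\mu_n\to\int\psi\,\mathrm d\mu$ in probability for each $\psi\in C_b(\R)$, then $d_{\BL}(\mu_n,\mu)\to0$ in $L^s$ for every $s<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For bounded continuous $g$ we have $\norm{W-\E[W\mid V_n]}_2\le\norm{W-g(V_n)}_2\to\norm{W-g(V)}_2$, and the limit can be made arbitrarily small.
In (b), every subsequence has a further subsequence along which the integrals converge almost surely for a countable convergence-determining family.
Hence $d_{\BL}(\mu_n,\mu)\to0$ in probability, and $d_{\BL}$ is bounded.
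\end{proof}

\section{The information in a polynomial factor}\label{sec:structure}
We show that $\sigma(Y)$ is generated by a uniformly non-degenerate vector together with finitely many signs, and that the variables involved are well-conditioned rational functions of the lift.
The first step replaces $Y$ by a polynomial map in $r$ complex variables.
It uses the complex Gaussian shifts familiar from the Segal--Bargmann transform.
Its last part adapts the compactness argument by which \citet{KZ} compare algebraic and differential non-degeneracy when $r=q$.

\begin{lemma}\label{lem:model}
Let $l\ge qk$ and let $Y\in\cP_p^q$ have $r=r(Y)\ge1$.
There is a polynomial map $\Phi:\CC^r\to\CC^q$ of degree at most $p$, with $r$ algebraically independent components, such that
\begin{equation}\label{eq:model}
c\norm{P(Y)}_2\le\cn{P\circ\Phi}\le C\norm{P(Y)}_2\qquad\text{for all }P\in\CC[y]\text{ with }\deg P\le l.
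\end{equation}
In particular, $\dim\cS_l(Y)\le\binom{pl+r}{r}$.
Moreover, there are orthonormal $T_1,\dots,T_r\in\cS_l(Y)$ with $\E[\det\Gamma_T]\ge c$.
\end{lemma}
\begin{proof}
Let $V_a=P_a(Y)$, $a=1,\dots,m$, be an orthonormal basis of $\cS_l(Y)$.
We have $\binom{l+r}r\le m\le\binom{l+q}q$, so constants may depend on $m$ and $r$.

\emph{Step 1: a random homomorphism.}
On an extension of the probability space, let $\zeta^1,\dots,\zeta^m$ be sequences of standard complex normal variables, all independent of each other and of $\xi$.
If $V=f(\xi)$ is a polynomial in finitely many coordinates, set
\[
\tau V(t)\coloneqq f(\xi+t_1\zeta^1+\dots+t_m\zeta^m),\qquad t\in\CC^m.
\]
By Taylor's formula, the coefficients of $\tau V$ are fixed multiples of the bilinear pairings $\langle D^jV,\zeta^{b_1}\otimes\dots\otimes\zeta^{b_j}\rangle$.
In Wick's formula a variable $\zeta^b_i$ can only be paired with its conjugate.
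Hence, for a deterministic tensor $A$,
\[
\E\abs{\langle A,\zeta^{b_1}\otimes\dots\otimes\zeta^{b_j}\rangle}^2\le j!\,\norm A^2,
\]
with equality if $A$ is symmetric and $b_1=\dots=b_j$, and pairings of different orders are orthogonal.
For $V,W$ of bounded degree and the unit vectors $e_b\in\CC^m$, this gives
\begin{equation}\label{eq:tau}
\E\cn{\tau V}^2\le C\norm V_2^2,\qquad
\E\bigl[\tau V(e_b)\overline{\tau W(e_b)}\bigm|\xi\bigr]=\sum_{j\ge0}\frac{\langle D^jV,D^jW\rangle}{j!}.
\end{equation}
For polynomials $T_1,\dots,T_r$, the tensor $w(\xi)\coloneqq\sum_\pi\sgn(\pi)\,DT_{\pi(1)}\otimes\dots\otimes DT_{\pi(r)}$ satisfies $\norm w^2=r!\det\Gamma_T$.
Each $r\times r$ minor $\mathsf m$ of the Jacobian matrix of $\tau T$ has the form $\langle w(\xi+\sum_bt_b\zeta^b),\zeta^{b_1}\otimes\dots\otimes\zeta^{b_r}\rangle$.
Expanding $w$ in the same way and using $\norm{D^jw}_2\le C\norm w_2$, we obtain
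\begin{equation}\label{eq:minor}
\E\cn{\mathsf m}^2\le C\,\E[\det\Gamma_T].
\end{equation}
By \eqref{eq:tau} and (A), $\tau$ extends by continuity to a linear and multiplicative map on $\bigcup_j\cP_j$.
The extension does not raise degrees and still satisfies \eqref{eq:tau} and \eqref{eq:minor}.

\emph{Step 2: a well-conditioned realisation.}
Let $B$ be the sum of the variables $\norm{D^jW}$ over $0\le j<n\le pl$ and over $W$ in an orthonormal basis of $J_n\cS_l(Y)$.
Then $\E B\le C$.
Since $\norm{D^jJ_jV}=\sqrt{j!}\,\norm{J_jV}_2$, almost surely every $V=\sum_ax_aV_a$ with $x\in\R^m$ satisfies
\[
\norm{J_jV}_2\le\norm{D^jV}+B\sum_{n>j}\norm{J_nV}_2,\qquad 0\le j\le pl.
\]
On the event $\{B\le2\E B\}$, which has probability at least $1/2$, downward induction on $j$ yields
\[
\abs x^2=\norm V_2^2\le Cx^\top\mathsf Gx,\qquad
\mathsf G_{aa'}\coloneqq\sum_j\langle D^jV_a,D^jV_{a'}\rangle/j!.
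\]
As $\mathsf G$ is always positive semidefinite, $\E[\det\mathsf G]\ge c$.
Given $\xi$, the columns of $(\tau V_a(e_b))_{a,b}$ are independent and identically distributed with second-moment matrix $\mathsf G$.
Its determinant $\Theta$ therefore satisfies $\E\abs\Theta^2=m!\,\E[\det\mathsf G]\ge c$.

Now $\abs\Theta^2$ is a Wiener polynomial of bounded degree on the extended space, so (B) gives $\abs\Theta\ge c$ with probability at least $3/4$.
By Markov's inequality we can fix an outcome at which, in addition, $\cn{\tau V_a}\le C$ for all $a$ and
\begin{equation}\label{eq:minor2}
\cn{\mathsf m}^2\le C\,\E[\det\Gamma_T]
\end{equation}
for all subfamilies $T$ of $(V_a)$ of size $r$ and all corresponding minors $\mathsf m$.
Let $\Psi$ be the value of $\tau Y$ at this outcome.
By avoiding a null set we also ensure that $\tau V_a=P_a\circ\Psi\eqqcolon\phi_a$, and that $P\circ\Psi=0$ whenever $P(Y)=0$, because such $P$ form a space of countable dimension.

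The matrix $(\phi_a(e_b))$ has bounded entries and a bounded inverse.
Moreover, any $r+1$ of the $\phi_a$ inherit an algebraic relation from the $V_a$.
Hence
\begin{equation}\label{eq:compact}
c\abs x\le\cn{\textstyle\sum_ax_a\phi_a}\le C\abs x\quad(x\in\CC^m),\qquad \rank\phi'(t)\le r\quad(t\in\CC^m).
\end{equation}

\emph{Step 3: restriction to $r$ variables.}
The polynomial maps $\phi:\CC^m\to\CC^m$ of degree at most $pl$ that satisfy \eqref{eq:compact} with these constants form a compact set $\mathcal K$.
Take any $\phi\in\mathcal K$ and let $s\le r$ be the maximal rank of $\phi'$.
At a point of rank $s$, choose an affine subspace complementary to the kernel and parametrise it by an affine map $\iota:\CC^s\to\CC^m$.
By the constant rank theorem, $\phi\circ\iota$ has rank $s$ there, and its image contains $\phi(O)$ for a nonempty open set $O$.
The polynomials $\phi_a\circ\iota$ are thus linearly independent, and $m\le\binom{pl+s}s$.
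Since $l\ge qk$,
\[
m\ge\binom{l+r}r=\frac{l+r}r\binom{l+r-1}{r-1}>p^{r-1}\binom{l+r-1}{r-1}\ge\binom{pl+r-1}{r-1},
\]
so $s=r$.
For this $\iota$, both $\min_{\abs x=1}\cn{\sum_ax_a\phi_a\circ\iota}$ and the largest coefficient norm of an $r\times r$ minor of $(\phi\circ\iota)'$ are positive, and both depend continuously on $\phi$.
By compactness, there is a finite list of maps $\iota$ such that, for each $\phi\in\mathcal K$, one of them makes both quantities at least $c$.

Choose such an $\iota$ for the map $\phi$ of Step~2 and put $\Phi\coloneqq\Psi\circ\iota$.
If $P(Y)=\sum_ax_aV_a$, then $\norm{P(Y)}_2=\abs x$ and $P\circ\Phi=\sum_ax_a\phi_a\circ\iota$, which proves \eqref{eq:model}.
By the chain rule $\Phi'$ has rank $r$ somewhere, so $r$ components of $\Phi$ are algebraically independent.
Finally, the Cauchy--Binet formula shows that some $r\times r$ minor of $\phi'$ has coefficient norm at least $c$, and \eqref{eq:minor2} gives the last assertion.
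\end{proof}

The vector $T$ determines $Y$ up to finitely many possibilities, and Thom's lemma tells them apart.

\begin{lemma}\label{lem:normal}
There is $l_1=l_1(p,q)$ with the following property.
If $Y\in\cP_p^q$ and $r=r(Y)\ge1$, there are $T_1,\dots,T_r,S_1,\dots,S_N\in\cS_{l_1}(Y)$ of unit $L^2$-norm, with $N\le C$, such that
\[
\E[\det\Gamma_T]\ge c,\qquad\sigma(Y)=\sigma(T,\sgn S_1,\dots,\sgn S_N).
\]
\end{lemma}
\begin{proof}
Take $T$ from Lemma~\ref{lem:model} with $l=qk$.
By (B), $\Gamma_T$ is almost surely invertible.
Differentiating a relation $Q(T)=0$ therefore gives $\partial_iQ(T)=0$ for all $i$, and considering a relation of least degree shows that $T_1,\dots,T_r$ are algebraically independent.
For $n\coloneqq(q+1)(pl)^q$, the dimension bound in Lemma~\ref{lem:model} gives
\[
\binom{n+r+1}{r+1}>(pl)^r\binom{n+r}r\ge\binom{pln+r}r\ge\dim\cS_{ln}(Y).
\]
So for each $i\le q$ there is a nonzero real polynomial $Q_i(x,s)$ of degree at most $n$ with $Q_i(T,Y_i)=0$.
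By algebraic independence and (B), the univariate polynomial $Q_i(T,\cdot)$ is almost surely nonzero.
By (D), $Y_i$ is its only real root at which the derivatives have the signs of the variables $\partial_s^jQ_i(T,Y_i)$, $1\le j\le n$.
Thus $Y_i$ is a semialgebraic, hence Borel, function of $T$ and these signs.
Let $S_1,\dots,S_N$ be the nonzero variables of this form, normalised, and put $l_1\coloneqq ln$.
\end{proof}

The degree $l_1$ is much larger than $k$.
To reach the optimal degree we use the Chow form of the generic fibre of $\Phi$.
For $t=(t_1,\dots,t_r)$, write $\hat t\coloneqq(1,t_1,\dots,t_r)$, and let $\lambda=(\lambda_0,\dots,\lambda_r)$ be indeterminates.
The \emph{conjugates} of $t$ over a subfield of $\CC(t)$ are its images under the embeddings of $\CC(t)$ into an algebraic closure that fix the subfield.

\begin{lemma}\label{lem:chow}
Let $\Phi:\CC^r\to\CC^q$ be a polynomial map of degree at most $p$ with $r\ge1$ algebraically independent components, and let $t^{(1)}=t,\dots,t^{(\nu)}$ be the conjugates of $t$ over $\CC(\Phi)$.
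Then $\nu\le p^q$, and there is a polynomial $R(\lambda,y)$, homogeneous of degree $\nu$ in $\lambda$ and of degree at most $k$ in $y$, such that
\begin{equation}\label{eq:chow}
R(\lambda,\Phi(t))=\varrho(t)\prod_{i=1}^\nu\lambda\cdot\hat t^{(i)},\qquad 0\ne\varrho\in\CC[t].
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $x\coloneqq(\Phi_1,\dots,\Phi_r)$ is algebraically independent.
If $r=q$, put $\psi\coloneqq0$.
Otherwise, the primitive element theorem gives a linear combination $\psi$ of the components of $\Phi$ with $\CC(\Phi)=\CC(x,\psi)$.
With a further indeterminate $w$, put
\[
F(t)\coloneqq\lambda_1t_1+\dots+\lambda_rt_r+w\psi(t).
\]
As $t'$ runs through the conjugates of $t$ over $\CC(x)$, the elements $F(t')$ are distinct.
Hence $\prod_{t'}(s-F(t'))\in\CC(x)[\lambda,w,s]$ is the minimal polynomial of $F(t)$ over $\CC(x,\lambda,w)$.
Multiplying it by the least common denominator $\varrho_0(x)$ of its coefficients gives $Q\in\CC[x,\lambda,w,s]$.
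A factor of $Q$ that does not involve $s$ divides the leading coefficient $\varrho_0$, so it lies in $\CC[x]$ and is constant by the choice of $\varrho_0$.
By Gauss's lemma, $Q$ divides every polynomial in $\CC(\lambda,w)[x,s]$ that vanishes at $s=F(t)$.

Let $d_0,d_1,\dots,d_r\in\{1,\dots,p\}$ be the degrees in $t$ of $F,\Phi_1,\dots,\Phi_r$.
By (C) over $\CC(\lambda,w)$, the weighted degree of $Q$ in $(s,x)$ is at most $d_0\cdots d_r$.
Thus $\nu\le\deg_sQ\le p^r$.
If $r<q$, the total degree of $Q$ in $(s,x)$ is at most $d_0\cdots d_r/\min_id_i\le p^r\le k$.
If $r=q$, then $d_0=1$ and the degree of $Q$ in $x$ is at most $d_1\cdots d_q/\min_{i\ge1}d_i\le k$.
In both cases, substituting $s=w\psi(t)-\lambda_0$ shows that all coefficients of
\[
\varrho_0(x)\prod_{t'}\bigl(\lambda\cdot\hat t'+w(\psi(t')-\psi(t))\bigr),
\]
viewed as a polynomial in $(\lambda,w)$, are polynomials of degree at most $k$ in $\Phi(t)$.
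The equality $\psi(t')=\psi(t)$ holds exactly for $t'\in\{t^{(1)},\dots,t^{(\nu)}\}$.
The leading coefficient in $w$ therefore has the form \eqref{eq:chow}, where $\varrho$ is a polynomial because it is the coefficient of $\lambda_0^\nu$.
\end{proof}

Recovering traces from a Chow form is classical in elimination theory; see \citet{KPS}.
We combine this with a power-sum estimate of the type introduced by \citet{Turan} to obtain a denominator that cannot degenerate.

\begin{lemma}\label{lem:rational}
Let $l\in\mathbb N$, let $U$ be a lift of $Y\in\cP_p^q$ with $r(Y)\ge1$, and let $V\in\cS_l(Y)$ satisfy $\norm V_2\le1$.
There are real polynomials $a,b$ on $\R^h$, with degrees and coefficient norms at most $C$, such that
\[
b(U)V=a(U),\qquad\norm{b(U)}_2\ge c.
\]
\end{lemma}
\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:model} with the degree bound $l'\coloneqq l+(pl+p^q+q)k$, and $R$ from Lemma~\ref{lem:chow}.
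Scale $R$ so that the maximum of $\abs{R(\lambda,\Phi(t))}$ on the closed unit polydisc is $1$, attained at $(\lambda^*,t^*)$.
By Cauchy's estimates and \eqref{eq:model}, the coefficients of $R(\cdot,Y)$ have $L^2$-norm at most $C$.
They have degree at most $k$ in $Y$, so they are complex linear forms in $U$ with coefficients bounded by $C$.

For a multi-index $\gamma\in\mathbb N_0^{r+1}$ with $\abs\gamma=j\ge1$, put
\[
N_\gamma(\lambda,y)\coloneqq\frac{(-1)^{j-1}}{(j-1)!}\,R^j\,\partial_\lambda^\gamma\log R.
\]
This is a universal homogeneous polynomial of degree $j$ in $R$ and its $\lambda$-derivatives.
By \eqref{eq:chow},
\[
N_\gamma(\lambda,\Phi(t))=R(\lambda,\Phi(t))^j\sum_{i=1}^\nu\frac{(\hat t^{(i)})^\gamma}{(\lambda\cdot\hat t^{(i)})^j}.
\]
Let $V=P(Y)$ with $\deg P\le l$, and let $pl\le j<pl+\nu$.
Write $P(\Phi(t))=\sum_{\abs\gamma=j}f_\gamma\hat t^\gamma$, where $\abs{f_\gamma}\le C$ by \eqref{eq:model}.
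Since $P(\Phi(t^{(i)}))=P(\Phi(t))$ for every $i$, the identity
\begin{equation}\label{eq:trace}
P(y)\,N_{(j,0,\dots,0)}(\lambda,y)=\sum_{\abs\gamma=j}f_\gamma N_\gamma(\lambda,y)
\end{equation}
holds for $y=\Phi(t)$.
Set $\lambda=\lambda^*$.
Both sides have degree at most $l'$ in $y$, so by \eqref{eq:model} the identity also holds almost surely for $y=Y$.
It then reads $b(U)V=a(U)$ with complex polynomials $a,b$ of bounded degree and coefficient norm, where $b(U)=N_{(j,0,\dots,0)}(\lambda^*,Y)$.

It remains to choose $j$.
Factor the univariate polynomial
\[
\pi(s)\coloneqq R\bigl(\lambda^*+(s,0,\dots,0),\Phi(t^*)\bigr)=\pi(0)\prod_{i=1}^\nu(1+z_is),\qquad\abs{\pi(0)}=1.
\]
By the definition of $N_\gamma$,
\[
\abs{N_{(j,0,\dots,0)}(\lambda^*,\Phi(t^*))}=\abs{z_1^j+\dots+z_\nu^j}.
\]
By \eqref{eq:chow}, the polynomial $R(\lambda,\Phi(t))$ vanishes identically on $\lambda\cdot\hat t=0$.
So $\pi$ has the root $-\lambda^*\cdot\hat t^*$, and $\max_i\abs{z_i}\ge1/(r+1)$.
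By Vandermonde's determinant, the $\nu$ power sums of orders $pl,\dots,pl+\nu-1$ have no common zero in $\CC^\nu\setminus\{0\}$.
Compactness of the unit sphere and homogeneity show that one of them has modulus at least $c$ at $(z_1,\dots,z_\nu)$.
For this $j$, \eqref{eq:model} gives $\norm{b(U)}_2\ge c$.
As $U$ and $V$ are real, either the real or the imaginary parts of $a$ and $b$ have the required properties.
\end{proof}

\section{Approximation of conditional distributions}\label{sec:approx}
The following estimate is a weighted form of the integration-by-parts argument of \citet{NNP} and \citet{BKZ}.

\begin{lemma}\label{lem:besov}
Let $T$ be as in Lemma~\ref{lem:normal} and $W\in\mathbb D^{1,2}$.
The signed measure $B\mapsto\E[W\mathbf 1_B(T)]$ has a density $\rho$ on $\R^r$, and
\[
\norm{\rho(\cdot+y)-\rho}_{L^1(\R^r)}\le C\norm W_{1,2}\abs y^\kappa,\qquad\abs y\le1.
\]
\end{lemma}
\begin{proof}
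Put $\Delta\coloneqq\det\Gamma_T$ and $v_i\coloneqq\sum_j(\operatorname{adj}\Gamma_T)_{ij}DT_j$.
Let $\varphi\in C_b^1(\R^r)$ with $\abs\varphi\le1$, so that $\langle D\varphi(T),v_i\rangle=\Delta\,\partial_i\varphi(T)$.
For $0<\eta\le1$, integration by parts gives
\[
\E\Bigl[\frac{W\Delta}{\Delta+\eta}\,\partial_i\varphi(T)\Bigr]
=\E\Bigl[\varphi(T)\Bigl(\frac{W\delta(v_i)-\langle DW,v_i\rangle}{\Delta+\eta}+\frac{W\langle D\Delta,v_i\rangle}{(\Delta+\eta)^2}\Bigr)\Bigr],
\]
whose modulus is at most $C\eta^{-2}\norm W_{1,2}$ by (A).
By (B) and $\E\Delta\ge c$,
\[
\norm{\eta/(\Delta+\eta)}_2\le\eta^{1/2}+\Prob(\Delta\le\eta^{1/2})^{1/2}\le C\eta^\kappa.
\]
Split $1=\frac{\Delta}{\Delta+\eta}+\frac\eta{\Delta+\eta}$ and apply the first bound to $\varphi(\cdot+sy)$ for $0\le s\le1$.
This yields
\[
\abs{\E[W(\varphi(T+y)-\varphi(T))]}\le C\norm W_{1,2}\bigl(\eta^{-2}\abs y+\eta^\kappa\bigr).
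\]
The choice $\eta=\abs y^{1/3}$ proves the estimate in total variation.
The measure is then the total variation limit of its mollifications, so it has a density.
\end{proof}

Let $\BL_L$ be the set of $L$-Lipschitz functions $g:\R^h\to[-L,L]$.

\begin{theorem}\label{thm:approx}
There are $C,\alpha>0$, depending only on $p$ and $q$, such that every $Y\in\cP_p^q$, every lift $U$ of $Y$ and every $Z$ with $\norm Z_*\le1$ satisfy
\begin{equation}\label{eq:approx}
\inf_{g\in\BL_L}\norm{\E[Z\mid Y]-g(U)}_2\le CL^{-\alpha},\qquad L\ge1.
\end{equation}
For each $Z\in L^2(\Prob)$, the left-hand side tends to zero as $L\to\infty$, uniformly in $Y$ and $U$.
\end{theorem}
\begin{proof}
The case $r(Y)=0$ is trivial, so take $T$ and $S$ from Lemma~\ref{lem:normal}.
Suppose first that $\abs Z\le1$ and $\norm{DZ}_2\le1$, and let $0<\eps<1$.

By (B), the events $A=\{\varsigma_jS_j>0\text{ for all }j\}$ with $\varsigma\in\{-1,1\}^N$ form a partition up to a null set.
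The functions $\chi_{A,\eps}(s)\coloneqq\prod_j\min\{1,(\varsigma_js_j/\eps)^+\}$ satisfy
\begin{equation}\label{eq:chi}
\norm{\mathbf 1_A-\chi_{A,\eps}(S)}_2\le C\eps^\kappa,\qquad
\norm{\chi_{A,\eps}(S)}_{1,2}+\norm{Z\chi_{A,\eps}(S)}_{1,2}\le C/\eps.
\end{equation}
The law of $T$ has a density by Lemma~\ref{lem:besov}.
Let $u_A$ and $v_A$ be the densities of the images of $Z\mathbf 1_A\Prob$ and $\mathbf 1_A\Prob$ under $T$.
Then $\abs{u_A}\le v_A$ and, with $0/0=0$, Lemma~\ref{lem:normal} gives
\[
\E[Z\mid Y]=\sum_A\mathbf 1_A\,\frac{u_A}{v_A}(T).
\]
By Lemma~\ref{lem:besov} and \eqref{eq:chi}, a shift by $y$ changes $u_A$ and $v_A$ in $L^1(\R^r)$ by at most $C(\eta^\kappa+\eta^{-1}\abs y^\kappa)$ for every $\eta\in(0,1)$.
Taking $\eta=\abs y^{\kappa/2}$ and decreasing $\kappa$, this is at most $C\abs y^\kappa$.
The standard mollifications $u_A^\eps,v_A^\eps$ at scale $\eps$ are therefore within $C\eps^\kappa$ of $u_A,v_A$ in $L^1(\R^r)$.

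The function $g_A\coloneqq u_A^\eps/(v_A^\eps+\eps)$ is bounded by $1$ and has Lipschitz constant at most $C\eps^{-r-2}$.
We have the two bounds
\[
\abs{u_A-g_Av_A}\le\abs{u_A-u_A^\eps}+\abs{v_A-v_A^\eps}+\eps,\qquad\abs{u_A-g_Av_A}\le2v_A.
\]
Using the first on the ball of radius $\eps^{-1/(2r)}$, and the second with Chebyshev's inequality outside it, we get
\[
\E\Bigl[\mathbf 1_A\Bigl|\frac{u_A}{v_A}(T)-g_A(T)\Bigr|\Bigr]=\int_{\R^r}\abs{u_A-g_Av_A}\le C\eps^\kappa.
\]
Thus $g_0(x,s)\coloneqq\sum_A\chi_{A,\eps}(s)g_A(x)$ is bounded by $1$, is $C\eps^{-r-2}$-Lipschitz, and satisfies $\norm{\E[Z\mid Y]-g_0(T,S)}_1\le C\eps^\kappa$.

By Lemma~\ref{lem:rational}, the coordinates of $(T,S)$ are quotients $a_i(U)/b_i(U)$.
Put
\[
K\coloneqq\{u\in\R^h:\abs u\le1/\eps\text{ and }\abs{b_i(u)}\ge\eps\text{ for all }i\}.
\]
Chebyshev's inequality and (B) give $\Prob(U\notin K)\le C\eps^\kappa$.
Writing a difference of two quotients over a common denominator shows that each $a_i/b_i$ is $C\eps^{-C}$-Lipschitz on $K$.
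The same holds for $g_0\circ(a_i/b_i)_i$, which we extend to a function $g:\R^h\to[-1,1]$ with the same Lipschitz constant.
Then $\norm{\E[Z\mid Y]-g(U)}_1\le C\eps^\kappa$.
Both variables are bounded by $1$, so after halving $\kappa$ this holds in $L^2$.

Now let $\norm Z_*\le1$, and let $Z'$ be its truncation at $\pm\ell$, where $\ell\coloneqq\eps^{-\kappa/2}$.
Then $\norm{Z-Z'}_2\le1/\ell$, and the bounded case applies to $Z'/\ell$.
We obtain a function in $\BL_{C\eps^{-C}}$ with error at most $C\eps^{\kappa/2}$.
This proves \eqref{eq:approx} for large $L$, and for the remaining $L$ we take $g=0$.
For the last assertion, replace $Z$ by $\E[Z\mid\xi]$, approximate it in $L^2$ by polynomials, and use that conditional expectations are contractions.
\end{proof}

\begin{theorem}\label{thm:holder}
There are $C,\beta>0$, depending only on $p$ and $q$, such that for all $Y,Y'\in\cP_p^q$ and all $Z$ with $\norm Z_*<\infty$,
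\[
\norm{\E[Z\mid Y]-\E[Z\mid Y']}_2+\E\bigl[W_1\bigl(\cL(Z\mid Y),\cL(Z\mid Y')\bigr)\bigr]\le C\norm Z_*\norm{\Pi_Y-\Pi_{Y'}}_{\mathrm{op}}^\beta.
\]
\end{theorem}
\begin{proof}
Assume $\norm Z_*\le1$, and write $E,E'$ for the two conditional expectation operators.
Put $\eps\coloneqq\norm{\Pi_Y-\Pi_{Y'}}_{\mathrm{op}}\le1$.
If $\eps=0$, the $\sigma$-fields coincide, so let $\eps>0$.
For a lift $U$ of $Y$, the vector $U'\coloneqq\Pi_{Y'}U$ is $\sigma(Y')$-measurable and $\norm{U-U'}_2\le\sqrt h\,\eps$.
Hence
\[
\norm{EZ-E'EZ}_2\le\inf_{g\in\BL_L}\norm{EZ-g(U')}_2\le CL^{-\alpha}+L\sqrt h\,\eps.
\]
Take $L=\eps^{-1/(1+\alpha)}$ and argue symmetrically in $Y$ and $Y'$.
The identity
\[
\norm{EZ-E'Z}_2^2=\E[Z(EZ-E'EZ)]+\E[Z(E'Z-EE'Z)]
\]
then gives $\norm{EZ-E'Z}_2\le C\eps^\kappa$ with $\kappa=\alpha/(2+2\alpha)$.

Next, convolve both conditional distributions with the uniform law on $[0,\eta]$, where $0<\eta\le1$.
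This moves each by at most $\eta$ in $W_1$.
The resulting distribution functions at $x$ are $E\psi_x(Z)$ and $E'\psi_x(Z)$, where $\psi_x(z)\coloneqq\min\{1,(x-z)^+/\eta\}$ and $\norm{\psi_x(Z)}_*\le2/\eta$.
The expected Wasserstein distance is thus at most
\[
2\eta+\int_\R\norm{E\psi_x(Z)-E'\psi_x(Z)}_1\,\mathrm dx.
\]
The integrand is at most $C\eta^{-1}\eps^\kappa$ by the first part.
For $\abs x>1+1/\eta$ it is at most $2\Prob(\abs Z>\abs x-1)\le2(\abs x-1)^{-2}$.
The total is at most $C(\eta+\eta^{-2}\eps^\kappa)$, and we take $\eta=\eps^{\kappa/3}$.
\end{proof}

When the rank drops in the limit, $\norm{\Pi_{Y_n}-\Pi_Y}_{\mathrm{op}}=1$ and Theorem~\ref{thm:holder} gives no information.
Lifts are always tight, however, so the next theorem applies along a subsequence of any sequence of factors.

\begin{theorem}\label{thm:limits}
Let $Y_n\in\cP_p^q$ have lifts $U_n$, let $Z\in L^2(\Prob)$, and suppose that $(Z,U_n)\to(\widetilde Z,\widetilde U)$ in distribution.
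Then
\[
\E[Z\mid Y_n]\to\E[\widetilde Z\mid\widetilde U]\quad\text{and}\quad\cL(Z\mid Y_n)\to\cL(\widetilde Z\mid\widetilde U)\qquad\text{in distribution},
\]
and $\norm{\E[Z\mid Y_n]}_2\to\norm{\E[\widetilde Z\mid\widetilde U]}_2$.
If $U_n\to U$ in probability, then $\E[Z\mid Y_n]\to\E[Z\mid U]$ in $L^2(\Prob)$.
\end{theorem}
\begin{proof}
By Skorokhod's theorem there are copies $(Z_n,\widetilde U_n)$ of $(Z,U_n)$ converging in probability to a copy of $(\widetilde Z,\widetilde U)$.
For the last assertion we use the original variables instead.
The $Z_n$ have a common law, so $Z_n\to\widetilde Z$ in $L^2$.
Put $m_n\coloneqq\E[Z_n\mid\widetilde U_n]$, $m\coloneqq\E[\widetilde Z\mid\widetilde U]$ and $W\coloneqq\widetilde Z-m$.
By Lemma~\ref{lem:easy}(a),
\[
\E[mm_n]=\E\bigl[Z_n\,\E[m\mid\widetilde U_n]\bigr]\to\norm m_2^2.
\]
Given $\eps>0$, Theorem~\ref{thm:approx} provides a single $L$ and functions $g_n\in\BL_L$ with $\norm{m_n-g_n(\widetilde U_n)}_2\le\eps$ for all $n$.
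Since $\E[Wg_n(\widetilde U)]=0$,
\[
\abs{\E[Wm_n]}\le\norm W_2\Bigl(\eps+L\,\bigl\lVert\min\{2,\abs{\widetilde U_n-\widetilde U}\}\bigr\rVert_2\Bigr).
\]
Hence $\E[Wm_n]\to0$ and $\norm{m_n}_2^2=\E[Z_nm_n]=\E[mm_n]+\E[Wm_n]+o(1)\to\norm m_2^2$.
It follows that $m_n\to m$ in $L^2$.
The same argument applies to $\psi(Z_n)$ for $\psi\in C_b(\R)$, and Lemma~\ref{lem:easy}(b) gives the convergence of the conditional distributions.
\end{proof}

We can now characterise continuity, for each payoff separately and with no assumption on ranks.

\begin{theorem}\label{thm:iff}
Let $Y_n,Y\in\cP_p^q$ with $Y_n\to Y$ in probability, and let $U_n$ be any lifts of the $Y_n$.
\begin{enumerate}[(a)]
\item For each $Z\in L^2(\Prob)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\E[Z\mid Y_n]\to\E[Z\mid Y]$ in $L^2(\Prob)$;
\item $\Var(\E[Z\mid Y_n])\to\Var(\E[Z\mid Y])$;
\item $\E\bigl[(Z-\E[Z\mid Y])e^{i\theta\cdot U_n}\bigr]\to0$ for every $\theta\in\R^h$.
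\end{enumerate}
\item We have $d_{\BL}(\mu_{Y_n},\mu_Y)\to0$ in probability if and only if
\[
\E\bigl[(e^{isG}-\E[e^{isG}\mid Y])e^{i\theta\cdot U_n}\bigr]\to0\qquad\text{for all }s\in\R,\ \theta\in\R^h.
\]
\item Suppose that all $Y_n$ are polynomials in the same finitely many Wiener integrals, as in a time-discretised model.
Then (i) holds for every $Z\in L^2(\Prob)$ if and only if $\norm{U_n-\E[U_n\mid Y]}_2\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $m\coloneqq\E[Z\mid Y]$ and $W\coloneqq Z-m$.
Lemma~\ref{lem:easy}(a) gives $\E[m\mid Y_n]\to m$, whence
\[
\norm{\E[Z\mid Y_n]-m}_2^2=\Var(\E[Z\mid Y_n])-\Var(m)+o(1).
\]
So (i) and (ii) are equivalent, and (i) holds exactly when $\E[W\mid Y_n]\to0$ in $L^2$.
This implies (iii), because $U_n$ is $\sigma(Y_n)$-measurable.
Conversely, assume (iii).
Every subsequence has a further subsequence along which $(W,U_n)$ converges in distribution to some $(\widetilde W,\widetilde U)$.
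By uniform integrability, $\E[\widetilde We^{i\theta\cdot\widetilde U}]=0$ for all $\theta$, so $\E[\widetilde W\mid\widetilde U]=0$ by uniqueness of Fourier transforms.
Theorem~\ref{thm:limits} gives $\norm{\E[W\mid Y_n]}_2\to0$ along the subsequence, and (i) follows.

(b) If the conditional distributions converge, then $\cos(sG)$ and $\sin(sG)$ satisfy (i), hence (iii), and the condition follows.
Conversely, the condition at $s$ and $-s$ gives (iii), hence (i), for these variables.
Their span is dense in $L^2(\sigma(G))$, so (i) holds for $\psi(G)$ whenever $\psi\in C_b(\R)$, and Lemma~\ref{lem:easy}(b) applies.

(c) Here $(U_n)$ is bounded in a finite-dimensional subspace of $L^2$.
The stated condition therefore says that each of its limit points $U$ is $\sigma(Y)$-measurable, and this implies (iii) for every $Z$.
Conversely, apply (i) to the components of a limit point $U$.
Along the corresponding subsequence, $\E[U\mid Y]=\lim\E[U\mid Y_n]=U$.
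\end{proof}

\begin{remark}
For Gaussian factors the criterion can be stated in terms of integrands.
Let $Y_n=(\cI(f_{n,j}))_{j\le q}$ with $f_{n,j}\to f_j$, and let $(u_{n,1},\dots,u_{n,q})$ be an orthonormal basis of the span of the $f_{n,j}$, padded with zeros.
Then $m_{Y_n}\to m_Y$ in $L^2(\Prob)$ if and only if
\[
\E[G\mid\cI(u_1),\dots,\cI(u_q)]=m_Y
\]
for every weak limit point $(u_1,\dots,u_q)$ of these bases.
Indeed, if $v_n\to v$ weakly in $\Lambda^2$ and $\norm{v_n}$ converges, testing against the variables $e^{i\cI(f)}$ shows that $e^{i\cI(v_n)}$ converges weakly in $L^2$ to a positive multiple of $e^{i\cI(v)}$.
So (iii) says that $G-m_Y$ has conditional mean zero given each such vector $(\cI(u_i))_i$.
That vector determines $Y$, since $f_j=\sum_i\langle f_j,u_i\rangle u_i$.
\end{remark}

\begin{example}
In infinite dimension, regression alone does not decide continuity.
Let $p=2$, $q=1$ and $Y=0$, and compare $Y_n=\xi_n/n$ with $Y_n'=\xi_1\xi_n/n$ for $n\ge2$.
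Both $\Pi_{Y_n}$ and $\Pi_{Y_n'}$ converge strongly to $\Pi_Y$.
The vectors $(1,\xi_n)$ and $(1,\xi_1\xi_n)$ are lifts, and
\[
e^{i\theta\xi_n}\to e^{-\theta^2/2},\qquad e^{i\theta\xi_1\xi_n}\to e^{-\theta^2\xi_1^2/2}\qquad\text{weakly in }L^2.
\]
By Theorem~\ref{thm:iff}, $m_{Y_n}\to m_Y$ for every payoff, although the rank drops.
By uniqueness of Laplace transforms, $m_{Y'_n}\to m_Y$ if and only if $\E[G\mid\xi_1^2]=\E[G]$.
\end{example}

The following corollary contains Theorems~3.4 and~3.7 of \citet{AC}, since $k=1$ and $\Sigma_k(Y)=\Cov(Y)$ when $p=1$.

\begin{corollary}\label{cor:rank}
Let $Y\in\cP_p^q$.
\begin{enumerate}[(a)]
\item Let $Y_n\in\cP_p^q$ converge to $Y$ in probability, with $\rank\Sigma_k(Y_n)=\rank\Sigma_k(Y)$ for large $n$.
Then $\E[Z\mid Y_n]\to\E[Z\mid Y]$ in $L^2(\Prob)$ for every $Z\in L^2(\Prob)$, and $d_{\BL}(\mu_{Y_n},\mu_Y)\to0$ in $L^s(\Prob)$ for every $s<\infty$.
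If $\norm G_*<\infty$, then
\[
\norm{m_{Y_n}-m_Y}_2+\E[W_1(\mu_{Y_n},\mu_Y)]=O\bigl(\norm{Y_n-Y}_2^\beta\bigr).
\]
\item The map $Y'\mapsto\E[Z\mid Y']$ from $\cP_p^q$ to $L^2(\Prob)$ is continuous at $Y$ for every $Z\in L^2(\Prob)$ if and only if $\Sigma_k(Y)$ is invertible.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $(P_a(Y))_a$ be an orthonormal basis of $\cS_k(Y)$ with $\deg P_a\le k$.
By (A), $Y_n\to Y$ in $L^2$ and $\norm{P_a(Y_n)-P_a(Y)}_2=O(\norm{Y_n-Y}_2)$.
Hence $\norm{(1-\Pi_{Y_n})\Pi_Y}_{\mathrm{op}}=O(\norm{Y_n-Y}_2)$.
For subspaces of equal finite dimension this norm equals $\norm{\Pi_{Y_n}-\Pi_Y}_{\mathrm{op}}$, both being the sine of the largest principal angle.
Theorem~\ref{thm:holder} gives the rate.
The other assertions follow by approximating $\E[Z\mid\xi]$ by polynomials and from Lemma~\ref{lem:easy}(b).

(b) Invertibility is an open condition, so it is sufficient by (a).
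If $\Sigma_k(Y)$ is singular, choose $P\ne0$ of least degree with $P(Y)=0$.
Then $\partial_iP(Y)\ne0$ almost surely for some $i$, by (B).
For fixed $j$, put $Y_n\coloneqq Y+\xi_je_i/n$.
Since $nP(Y_n)\to Z\coloneqq\xi_j\,\partial_iP(Y)$ in $L^2$, we have $\E[Z\mid Y_n]\to Z$.
Continuity would therefore make every $\xi_j$ measurable with respect to $\sigma(Y)$.
Each set $\{g(U):g\in\BL_L\}$ is compact in $L^2$ by the Arzelà--Ascoli theorem.
As $\norm{\xi_j}_*$ does not depend on $j$, Theorem~\ref{thm:approx} would make the orthonormal sequence $(\xi_j)$ relatively compact, which is impossible.
\end{proof}

We finish the section by showing that the degree $k=p^{q-1}$ is optimal, using a standard triangular polynomial automorphism.

\begin{example}\label{ex:sharp}
With $\xi_0\coloneqq0$ and $\eps\ge0$, define $Y^\eps\in\cP_p^q$ by
\[
Y_j^\eps\coloneqq\xi_j-\xi_{j-1}^p\quad(j<q),\qquad Y_q^\eps\coloneqq\eps\xi_q-\xi_{q-1}^p.
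\]
The polynomials $Q_0\coloneqq0$ and $Q_j\coloneqq y_j+Q_{j-1}^p$ satisfy $Q_j(Y^\eps)=\xi_j$ for $j<q$ and $Q_q(Y^\eps)=\eps\xi_q$.
For $G=\xi_q$ we therefore have $m_{Y^\eps}=\xi_q$ when $\eps>0$, while $m_{Y^0}=0$.

The first $q-1$ components of $Y^0$ have a joint density.
Division with remainder in $y_q$ thus shows that every polynomial vanishing at $Y^0$ is a multiple of $Q_q$, which has degree $k$.
So for $l<k$ the monomials of degree at most $l$ in $Y^0$ are linearly independent.
Consequently, $\Sigma_l(Y^\eps)$ has full rank for all small $\eps\ge0$, and the Gram--Schmidt bases of $\cS_l(Y^\eps)$ converge in $L^2$ to that of $\cS_l(Y^0)$, which is independent of $G$.
Hence Theorems~\ref{thm:approx}--\ref{thm:iff} and Corollary~\ref{cor:rank} all become false if $k$ is replaced by a smaller degree.
\end{example}

\section{Applications to stratification}\label{sec:appl}
Under proportional allocation, a finite partition with stratum index $S$ saves the variance $\Var(\E[G\mid S])$ per sample.
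Optimising $\Var(m_Y)$ in its place is justified when the two quantities are uniformly close.
For rectangular strata in the coordinates of a nonlinear factor they are not.
In \eqref{eq:intro}, $\Var(m_{Y_n})=1$ for all $n$, but the saving from any fixed finite partition into rectangles tends to zero, since the indices of $Y_n$ and $Y$ agree with probability tending to one.
Stratifying the lift removes this defect.

Partition $\R^h$ into the cubes of side $1/N$ that tile $[-N,N)^h$ and the complement of $[-N,N)^h$.
Let $S_N(U)$ be the index of the cell containing $U$.

\begin{corollary}\label{cor:strata}
For every $G\in L^2(\Prob)$,
\[
\sup_{Y,U}\,\bigl|\Var(m_Y)-\Var(\E[G\mid S_N(U)])\bigr|\to0\qquad\text{as }N\to\infty,
\]
where the supremum is over all $Y\in\cP_p^q$ and their lifts.
If $\norm G_*<\infty$, the supremum is at most $C\norm G_*^2N^{-2\alpha/(1+\alpha)}$.
\end{corollary}
\begin{proof}
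The difference is the squared $L^2$-distance from $m_Y$ to the functions of $S_N(U)$.
Replace $g\in\BL_L$ by its value at the centre of each small cube, and by zero on the unbounded cell.
Since $\E\abs U^2\le h$, this changes $g(U)$ by at most $2\sqrt h\,L/N$ in $L^2$.
Now apply Theorem~\ref{thm:approx} with $L=N^{1/(1+\alpha)}$, after scaling $G$ for the second assertion.
\end{proof}

Let $\mathfrak N$ be a dense subset of $\Lambda^2$, for example the class of feedforward networks used by \citet{AC}.
Their Corollary~3.8 approximates non-degenerate Gaussian factors.
The rank criterion extends this to all polynomial factors.

\begin{corollary}
For every $Y\in\cP_p^q$ there are polynomial maps $P_n:\R^n\to\R^q$ of degree at most $p$ and $f_{n,1},\dots,f_{n,n}\in\mathfrak N$ such that $Y_n\coloneqq P_n(\cI(f_{n,1}),\dots,\cI(f_{n,n}))$ converges to $Y$ in $L^2(\Prob)$ and, for every payoff $G\in L^2(\Prob)$,
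\[
m_{Y_n}\to m_Y\ \text{ in }L^2(\Prob),\qquad d_{\BL}(\mu_{Y_n},\mu_Y)\to0\ \text{ in }L^s(\Prob),\quad s<\infty.
\]
\end{corollary}
\begin{proof}
The Hermite expansion writes $Y$ as a polynomial of degree at most $p$ in $(\xi_1,\dots,\xi_n)$ whose coefficients depend on the tail $(\xi_j)_{j>n}$.
By Fubini's theorem, for almost every value of the tail this polynomial map satisfies identically all algebraic relations of $Y$.
Replacing the tail by an independent copy changes $Y$ in $L^2$ by $\sqrt2\,\norm{Y-\E[Y\mid\xi_1,\dots,\xi_n]}_2$, which tends to zero.
We can therefore freeze the tail to obtain deterministic $P_n$ with $P_n(\xi_1,\dots,\xi_n)\to Y$ in $L^2$ and $Q\circ P_n=0$ whenever $Q(Y)=0$.

Choose the $f_{n,j}$ so close to the integrands of the $\xi_j$ that $Y_n\to Y$ in $L^2$.
Every relation of $Y$ holds for $Y_n$, so $\rank\Sigma_k(Y_n)\le\rank\Sigma_k(Y)$.
By lower semicontinuity of the rank, equality holds for large $n$, and Corollary~\ref{cor:rank} applies.
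\end{proof}

\section{Conclusion}\label{sec:concl}
For factors with $q$ components of chaos order at most $p$, the behaviour of conditional expectations and distributions under perturbation is determined by the orthonormalised monomials of degree at most $p^{q-1}$, and no smaller degree suffices.
This characterises continuity at every limit, including singular and rank-changing ones, and contains the Gaussian rank condition of \citet{AC} as a special case.

We have not optimised the exponents $\alpha$ and $\beta$, and our constants are not explicit because they come from compactness arguments.
Finding the best exponents remains open.
Practical use of Corollary~\ref{cor:strata} also requires an efficient way to sample within the strata of a nonlinear lift, which we have not addressed.

\end{document}
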